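# Approximation Schemes for Euclidean Min-Power Strong and Symmetric Connectivity with a Fixed Number of Hops

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean Power Assignment, each of $n$ nodes in $\mathbb R^m$ receives a transmission range $\rho(u)$, and the total power $\sum_u\rho(u)^\kappa$ is minimized under a connectivity constraint. The dimension $m$ and the path-loss exponent $\kappa\ge1$ are constants. Min-Power Bounded-Hops Strong Connectivity requires every node to reach every other node in at most $d$ hops. Min-Power Bounded-Hops Symmetric Connectivity requires the same using only two-way links.

We give deterministic $(1+\varepsilon)$-approximation algorithms for both problems. They meet the hop bound exactly, allow arbitrary node positions, and run in time $f(d,\varepsilon)\,n^{O(1)}$, which is polynomial for fixed $d$ and $\varepsilon$. For strong connectivity with $\kappa>m$ we obtain $f(d,\varepsilon)=2^{(d/\varepsilon)^{O(1)}}$. We also prove NP-hardness in the plane, for every fixed $d\ge2$ in the strong case and every fixed $d\ge3$ in the symmetric case.

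For strong connectivity in the plane with fixed $d$, the earlier ratios were $3+\varepsilon$ when $\kappa=1$, and a constant exponential in $d$ for general $\kappa$.

## 1 Introduction

A wireless node saves energy by transmitting over short distances and letting other nodes relay its messages. Every relay adds delay. A basic design question is therefore how much power is needed for any two nodes to communicate within a prescribed number of hops.

Let $V$ be a set of $n\ge2$ distinct points of $\mathbb R^m$, and write $|uv|$ for Euclidean distance. An *assignment* is a function $\rho:V\to\mathbb R_{\ge0}$, and its *power* is $\sum_u\rho(u)^\kappa$. In the *directed mode*, $v$ is a neighbor of $u$ if $|uv|\le\rho(u)$. In the *symmetric mode*, $v$ is a neighbor of $u$ if $|uv|\le\min(\rho(u),\rho(v))$. A *hop* goes from a node to a neighbor. Given $d\ge1$, we study two problems:

1. **Min-Power Bounded-Hops Strong Connectivity:** minimize the power so that every node reaches every other within $d$ hops in the directed mode.
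2. **Min-Power Bounded-Hops Symmetric Connectivity:** the same in the symmetric mode.

The first problem goes back to Kirousis et al. [14]. On the line it has a 2-approximation [7], and an exact polynomial algorithm for fixed $d$ [5]. Clementi, Penna and Silvestri [8] obtained a constant ratio for fixed $d$ on well-spread planar instances. Kantor and Peleg [13] removed the assumption on the positions, with a ratio exponential in $d$. For $\kappa=1$ in the plane, Carmi, Chaitman-Yerushalmi and Trabelsi [5] reached $3+\varepsilon$, and $1.5+\varepsilon$ if one extra hop is allowed.

Calinescu, Kapoor and Sarwat [4], whose paper is our starting point, treat both problems with arbitrary costs. They lose a factor $O(\log n)$ in both power and hops. For Euclidean costs they announce ratio $O(\log^\kappa n)$ with $\max(d,\log n)$ hops. Plotnikov and Erzin [16] study heuristics for the symmetric problem when the output must be a tree.

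Approximation schemes for fixed $d$ are known for two problems with a single root. One is broadcast [1, 11], where a few transmitters suffice. In our problems every node transmits, and most of the power may be spent at very small scales. The other is the $d$-hop minimum spanning tree in the plane [15, 10]. Those schemes route edges through portals, and their analysis needs cost to be linear in length.

We give approximation schemes for both connectivity problems, for every fixed $d$, every $\kappa\ge1$ and every fixed dimension (Theorems 9 and 12). To our knowledge they are the first in any dimension above one. The exponent of $n$ does not depend on $d$ or $\varepsilon$. For strong connectivity with $\kappa>m$ and fixed $\varepsilon$, the time stays polynomial while $d$ is at most a small power of $\log n$ (Theorem 10). For $d\ge 3$, neither problem has a fully polynomial scheme in the plane unless P = NP (Theorem 13). We do not obtain polynomial time for unrestricted $d$. In general this is impossible unless P = NP, since strong connectivity without a hop bound is APX-hard for $m=3$ and $\kappa=2$ [8].

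We reduce the constraints on all pairs to a bounded number of shallow forests that share one assignment. The reduction applies the shifting idea of Hochbaum and Maass [12] to the ranges. The forests are found by dynamic programming on a shifted quadtree, following Arora [2] and Arora, Raghavan and Rao [3]. As in Cohen-Addad, Feldmann and Saulpic [9], powers of distances are handled by repairing the rare places that the quadtree cuts badly. Our repair has to preserve hop counts exactly. It lets a descendant on the other side of the cut take over the role of a relay.

Section 2 solves the forest problem. Sections 3 and 4 apply it to strong and symmetric connectivity. Section 5 proves hardness, and Section 6 lists open problems.

## 2 Min-Power Bounded-Hops Forests

Throughout, $0<\varepsilon\le1/10$, hidden constants depend only on $m$ and $\kappa$, and running times refer to the real RAM. We write $B(c,\alpha)$ for a closed ball and $\Delta$ for the diameter of $V$. We measure assignments by the norm $\|\rho\|=(\sum_u\rho(u)^\kappa)^{1/\kappa}$. A factor $1+O(\varepsilon)$ in the norm is a factor $1+O(\varepsilon)$ in the power.

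**Root condition.** A root condition is a pair $(A,\theta)$, where $A=B(c,\alpha)$ with $\alpha\ge0$, and $\theta:V\to\mathbb R_{\ge0}$ satisfies $|\theta(u)-\theta(v)|\le|uv|$. Under an assignment $\rho$, a node $v$ is a *root* if $v\in A$ and $\rho(v)\ge\theta(v)$. It is a *near-root* if $v\in B(c,(1+\varepsilon)\alpha)$ and $\rho(v)\ge\theta(v)$.

**The forest problem.** The input consists of $V$, a mode, the bound $d$, root conditions $(A_k,\theta_k)$ for $1\le k\le K$, and a set $\mathcal D\subseteq\{0,\dots,d,\infty\}^K$. Let $h_k(u)$ be the least number of hops from $u$ to a root of condition $k$, or $\infty$ if this exceeds $d$. An assignment is *feasible* if the *depth vector* $(h_k(u))_k$ of each node is coordinatewise at most some member of $\mathcal D$. It is *near-feasible* if this holds with near-roots in place of roots.

We will compute a near-feasible assignment that costs little more than a feasible one.

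### 2.1 Main Algorithm

Scale the instance so that $\Delta=nKd/\varepsilon$. Let $L$ be the least integer with $2^L>\Delta$, and translate $V$ into $[0,2^L)^m$. Write $\langle x\rangle$ for the least power of two that is at least $\max(1,x)$. With $c_0$ a sufficiently large constant, set

$$\eta=\frac1{\langle 8mKd/\varepsilon\rangle},\qquad \delta=\eta^{\kappa+2m+1},\qquad \Lambda=\Big\langle\frac{18m2^m}{\eta\delta}\Big\rangle,$$

$$\Gamma=\Big\langle\frac{6m2^m(L+1)}{\delta}\Big\rangle,\qquad q=c_0Kd^2(\Lambda/\eta)^m\log\Gamma .$$

A *box* is a cube $\prod_i[a_it,(a_i+1)t)$ with integers $a_i$ and side $t\in\{1,2,4,\dots\}$. For a *shift* $\zeta\in\{0,\dots,2^L-1\}$, a *cell* is a box translated by $-(\zeta,\dots,\zeta)$. One cell $Q_0$ of side $2^{L+1}$ contains $V$. The *pixels* of a cell of side $X$ are its subcells of side $\max(1,\eta X/\Gamma)$.

Let $\mathcal R$ be the set of powers of $1+\varepsilon$ in $[1,c_0n\Delta]$. A *labeling* gives each node $u$ a range in $\mathcal R$ and a vector $\ell(u)\in\{0,\dots,d,\infty\}^K$ that is at most some member of $\mathcal D$.

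A *beacon* is a tuple $(Z,k,i,s)$, where $Z$ is a cell, $1\le k\le K$, $0\le i\le d$ and $s\in\mathcal R$.

- A node $y$ *supplies* it if $y\in Z$, $\ell_k(y)\le i$, and the range of $y$ is at least $s$.
- A node $x$ *uses* it for $k$ if $\ell_k(x)>i$ and $\sup_{z\in Z}|xz|$ is at most the range of $x$. In the symmetric mode this supremum must also be at most $s$.
- It *implies* each beacon $(Z',k,i,s)$ with $Z'\supseteq Z$.
- It is *visible* from a cell $Q$ if $Z$ is a pixel of some cell $S$ with $Q\subseteq S\subseteq Q_0$.

If $x$ uses a beacon supplied by $y$, then $y$ is a neighbor of $x$ and $\ell_k(y)<\ell_k(x)$.

The algorithm fills a table $F(Q,I,J)$, where $I$ and $J$ are sets of at most $q$ beacons visible from $Q$. Informally, the nodes of $Q$ may rely on $I$ and must supply $J$.

**Algorithm 1** Forests

**Require:** An instance of the forest problem.
**Ensure:** A near-feasible assignment, or "failure".

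1. **for** each shift $\zeta$ **do**
2. $\quad$ **for** each cell $Q\subseteq Q_0$ that meets $V$, in order of increasing side, **do**
3. $\quad\quad$ compute all entries $F(Q,I,J)$ as in Section 2.2
4. **return** the ranges belonging to the smallest entry $F(Q_0,\emptyset,J)$ over all $\zeta$ and $J$, or "failure" if all these entries are infinite

### 2.2 Filling the Table

Suppose $Q$ has side 1. Then $F(Q,I,J)$ is the least power of a labeling of $V\cap Q$ such that:

- every beacon of $J$ is supplied;
- whenever $\ell_k(x)<\infty$, the node $x$ is a near-root of condition $k$ or uses a beacon of $I\cup J$ for $k$.

The second condition concerns each node separately. So the entry can be computed by scanning the nodes, keeping the best power for each subset of $J$ supplied so far.

Suppose $Q$ is larger, and let $Q_1,Q_2,\dots$ be its subcells of half the side that meet $V$. Then $F(Q,I,J)$ is the minimum of $\sum_jF(Q_j,I_j,J_j)$ over all choices in which every beacon of $J\cup\bigcup_j(I_j\setminus I)$ is implied by a beacon of $\bigcup_jJ_j$.

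### 2.3 Analysis and Correctness

**Lemma 1** *Every assignment returned by Algorithm 1 is near-feasible. The running time is $2^{(Kd/\varepsilon)^{O(1)}}n^{O(1)}$.*

*Proof.* By induction, a finite entry $F(Q,I,J)$ is the power of a labeling of $V\cap Q$ that supplies $J$ and has the following property. If $\ell_k(x)<\infty$, then $x$ is a near-root of condition $k$, or has a neighbor in $Q$ with smaller $\ell_k$, or uses a beacon of $I$ for $k$. When $I=\emptyset$, such a node $x$ therefore reaches a near-root within $\ell_k(x)$ hops.

Each cell sees $(KdL/\varepsilon)^{O(1)}$ beacons, and $q\le(Kd/\varepsilon)^{O(1)}\log L$. So the work per cell, and per node of a unit cell, is at most $2^{P\log^2L}$ for some $P=(Kd/\varepsilon)^{O(1)}$. This is at most $2^{P^2+\log^4L}=O(2^{P^2}2^L)$. There are $2^L=O(nKd/\varepsilon)$ shifts, each with at most $n(L+2)$ cells. □

Now fix a feasible assignment $\rho$ with all ranges at most $2\Delta$. We transform it into a labeling that the table can represent. Put

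$$\Phi=n+\eta d\|\rho\|,\qquad\text{so that}\qquad K\Phi\le\varepsilon\Delta/d+\varepsilon\|\rho\| .$$

**A canonical forest.** Fix a condition $k$, write $h=h_k$, and consider only the nodes with finite $h$. The following construction does not depend on the shift. All ties are broken by a fixed order.

For $0\le i<d$, the *$i$-leader* of a box is the node of largest range among its nodes with $h\le i$, if there is one. It is also the $i$-leader of every smaller box that contains it.

Let $Y$ be a box of side $t$. Call $(Y,i)$ *open* if some box $Z$ of side $t$ has an $i$-leader $w$ such that $\operatorname{dist}(Y,Z)\le t/\eta$ and, in the symmetric mode, $\operatorname{dist}(Y,Z)\le\rho(w)$. Among these boxes take one nearest to $Y$, and call its $i$-leader the *choice* of $(Y,i)$.

Process the nodes in order of decreasing $h$. When $u$ is reached, its set $S_u$ of descendants, which includes $u$, is already known. Let $R(u)=\max_{x\in S_u}|xu|$. If $h(u)=i+1\ge1$, let $Y$ be the smallest box containing $u$ such that $(Y,i)$ is open and $Y$ has side at least $\eta R(u)$. Define:

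- $t(u)$ as the side of $Y$;
- the parent $\pi(u)$ as the choice of $(Y,i)$;
- $r(u)=|u\,\pi(u)|$.

At roots put $t=r=0$. Since $h(\pi(u))<h(u)$, the forest has depth at most $d$. If $w$ has a child, let $\operatorname{rank}(w)$ be the largest $t(u)$ over its children. Then $w$ is a leader of every box that contains it and has side at most $\operatorname{rank}(w)$.

**Lemma 2** *The forest is well defined and has the following properties.*

*(a) For a non-root $u$, we have $r(u)\le2t(u)/\eta$ and $r(u)\le\rho(u)+2\sqrt m\,t(u)$. In the symmetric mode, also $r(u)\le\rho(\pi(u))+2\sqrt m\,t(u)$.*

*(b) If $w$ has a child, then $R(w)\le3\operatorname{rank}(w)/\eta$.*

*(c) Each of $\|t\|$, $\eta\|r\|$ and $\eta\|R\|$ is $O(\Phi)$.*

*Proof.* Let $h(u)=i+1$, and let $v$ be a neighbor of $u$ with $h(v)=i$. At every side at least $\eta|uv|$, the box of $v$ is a candidate for $Z$. Hence $Y$ exists, and

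$$t(u)\le\max\{1,\,2\eta\rho(u),\,2\eta R(u)\}.\tag{1}$$

The chosen box $Z$ satisfies $\operatorname{dist}(Y,Z)\le|uv|\le\rho(u)$. Indeed, either the box of $v$ is a candidate, or $t(u)/\eta<|uv|$. Since $r(u)\le\operatorname{dist}(Y,Z)+2\sqrt m\,t(u)$, part (a) follows. Every child $u$ of $w$ has $r(u)+R(u)\le3t(u)/\eta$, which gives (b).

For (c), let $u=u_0,u_1,\dots$ be the path from $u$ down to a farthest descendant. Then $R(u)\le\sum_{j\ge1}r(u_j)$. For each $j\le d$ the map $u\mapsto u_j$ is injective where defined, so $\|R\|\le d\|r\|$. By (a), $\|r\|\le\|\rho\|+2\sqrt m\|t\|$. Substituting in (1) and using $4\sqrt m\,\eta d\le1/2$, we get

$$\|t\|\le n+4\eta d\|\rho\|+\|t\|/2 .$$

Thus $\|t\|=O(\Phi)$, and the other two bounds follow. □

For a cell $Q$ of side $X$, call a node $w$ *large* if it has a child and $\Lambda\operatorname{rank}(w)>X$.

**Lemma 3** *For every shift and every cell $Q$, only $O(d^2(\Lambda/\eta)^m)$ large nodes have a descendant in $Q$.*

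*Proof.* For each $u\in Q$, consider the first large node $w$ on the path from $u$ to its root, if there is one. The forest has depth at most $d$, so it suffices to show that $w$ takes $O(d(\Lambda/\eta)^m)$ values.

A large node is an $i$-leader, for some $i<d$, of its box of side $\max(1,X/\Lambda)$. Therefore only $O(d(\Lambda/\eta)^m)$ large nodes lie within distance $3X/\eta$ of $Q$. This accounts for the case $w=u$.

Otherwise let $v$ precede $w$ on the path. As $v$ is not large, either it has no child or Lemma 2(b) gives $R(v)\le3X/(\eta\Lambda)$. In both cases $R(v)\le X$, so $v$ is within $X$ of $Q$. If $t(v)\le X$, then $w$ is within $3X/\eta$ of $Q$ by Lemma 2(a), and has been counted.

If $t(v)>X$, then, because $X\ge\eta R(v)$, the box selected for $v$ is the smallest box $Y\ni v$ of side greater than $X$ with $(Y,h(v)-1)$ open. So $w$ is determined by $h(v)$ and by the box of side $X$ containing $v$. This leaves $O(d)$ possibilities. □

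**Clones.** Now choose the shift uniformly at random. For $x\in S_w\setminus\{w\}$, the *home* of $(x,w)$ is the cell containing $x$ of side

$$\min\{\Lambda\operatorname{rank}(w),\ \Gamma\langle|xw|\rangle\}.$$

The *proxy* of $(x,w)$ is the node $y$ of $S_w$ in this home that is closest to $w$. Since $x$ is a candidate, $|xy|\le2|xw|$. The proxies other than $w$ are the *clones* of $w$, and form a set $C(w)$. If $w$ has no child, then $C(w)=\emptyset$.

**Lemma 4** *For every node $w$, we have $\mathbb E|C(w)|\le\delta$.*

*Proof.* Let $\lambda\ge1$, and let $X\ge2\lambda$ be a power of two. The nodes within distance $\lambda$ of $w$ lie in at most $2^m$ cells of side $X$. They all lie in the cell of $w$, except with probability at most $m(2\lambda+1)/X\le3m\lambda/X$. (For $X>2^L$, all nodes always share a cell.)

Each clone comes from a home that misses $w$, and each home gives one proxy. By Lemma 2(b), all homes are accounted for by the pair $\lambda=3\operatorname{rank}(w)/\eta$, $X=\Lambda\operatorname{rank}(w)$ and the pairs $\lambda=2^j$, $X=\Gamma2^j$ with $0\le j\le L$. Hence

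$$\mathbb E|C(w)|\le3m2^m\Big(\frac3{\eta\Lambda}+\frac{L+1}\Gamma\Big)\le\delta. \qquad\square$$

A *role* is a pair $(x,v)$ with $x\in C(v)\cup\{v\}$. Each role makes one demand on the ranges.

- If $v$ is a root, then $x$ must have range at least $\theta_k(x)$.
- Otherwise the role has an *arc* from $x$ to the proxy $y$ of $(x,\pi(v))$. The home of the arc is the home of that pair. Let $S$ be the smallest cell containing $x$ and $y$, and let $Z$ be the pixel of $S$ containing $y$. Then $x$ must have range at least $\sup_{z\in Z}|xz|$. In the symmetric mode, so must $y$.

Let $\ell_k(x)$ be the minimum of $h(v)$ over all roles $(x,v)$, or $\infty$ if there is none. Then $\ell_k(x)\le h_k(x)$. If $0<\ell_k(x)<\infty$, the arc of a minimizing role ends at a node $y$ with

$$\ell_k(y)\le h(\pi(v))<h(v)=\ell_k(x).$$

We carry out this construction for all $K$ conditions, using the same shift.

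**Lemma 5** *For some shift there is an assignment $\rho'$ with values in $\mathcal R$ that meets all demands, makes every node with $\ell_k=0$ a near-root of condition $k$, and satisfies*
$$\|\rho'\|\le(1+O(\varepsilon))\|\rho\|+O(\varepsilon\Delta/d).$$

*Proof.* Fix $k$, and let $\alpha$ be the radius of $A_k$. A root $w$ with $R(w)>\varepsilon\alpha$ has rank at least $\langle\eta\varepsilon\alpha/3\rangle$, so it leads a box of that side. At most $(6/(\eta\varepsilon)+2)^m\le\eta^{-2m}$ such boxes meet $A_k$, and each has at most $d$ leaders. By Lemma 4, the probability that any of these roots has a clone is at most $\delta d\eta^{-2m}\le1/(8K)$. If none does, every clone of a root lies within $(1+\varepsilon)\alpha$ of the center of $A_k$.

The *excess* of a role is the largest amount by which its demand exceeds a range $\rho(\cdot)$ to which it applies, or zero if the demand is met. Consider the arc $xy$ of a role $(x,v)$, and put $w=\pi(v)$. Its cell $S$ lies inside its home, so its pixel has side at most $1+2\eta|xw|$. Its demand is therefore at most

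$$|xy|+\sqrt m\,(1+2\eta|xw|).\tag{2}$$

Call a role $(x,v)$ *plain* if $x=v$ and either $v$ is a root or the arc ends at $\pi(v)$. By (2) and Lemma 2(a), a plain role has excess at most $\sqrt m\,(2t(v)+1+2\eta r(v))$. By Lemma 2(c), the vector of these excesses has norm $O(\Phi)$.

Any other role $(x,v)$ has demand at most

$$g(v)=\rho(v)+3R(v)+3r(v)+\sqrt m.$$

For a root $v$, this holds because $\theta_k(x)\le\theta_k(v)+R(v)$. For a non-root, it follows from (2), $|xy|\le2|xw|$ and $|xw|\le R(v)+r(v)$.

The number of such roles of $v$ is at most $|C(v)|+|C(\pi(v))|$, with the second term omitted for a root. So the expected sum of the $\kappa$-th powers of their excesses is at most $2\delta\|g\|^\kappa$. By Markov's inequality, the vector of these excesses has norm at most $\eta\|g\|=O(\Phi)$, except with probability $2\delta/\eta^\kappa\le1/(4K)$.

Hence some shift avoids both bad events for all $k$. Fix it, and raise each range by the largest excess that concerns it. A role concerns at most two nodes, so the norm grows by $O(K\Phi)$. Finally round the ranges up to $\mathcal R$, which is possible because they are all $O(n\Delta)$. Rounding costs a factor $1+\varepsilon$ and an additive $n$. □

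**Lemma 6** *For the shift of Lemma 5, some entry $F(Q_0,\emptyset,J)$ is at most the power of $\rho'$.*

*Proof.* For a cell $Q$ of side $X$, let $H(Q)$ consist of the pairs $(y,k)$ such that $y$ is the head of an arc for condition $k$ that has an endpoint in $Q$ and a home larger than $Q$.

We first show that $|H(Q)|\le q$. Such an arc belongs to a pair $(x,w)$ in which $w$ is large and has a descendant in $Q$. Fix $k$ and $w$. The home contains $Q$, so a head inside $Q$ must be the node of $S_w\cap Q$ closest to $w$. If the head is outside $Q$, then $x\in Q$ and $\max(1,|xw|)>X/(2\Gamma)$. For tails in $Q$ these numbers differ by at most $\sqrt m\,X$, so $\langle|xw|\rangle$ takes $O(\log\Gamma)$ values. Each value determines the home, and hence the head. Lemma 3 now gives $|H(Q)|\le q$.

To $(y,k)\in H(Q)$ associate the beacon $(Z,k,\ell_k(y),\rho'(y))$, where $Z$ contains $y$ and is a pixel of the smallest cell containing both $Q$ and $y$. Put it in $J(Q)$ if $y\in Q$, and in $I(Q)$ otherwise. We claim that $F(Q,I(Q),J(Q))$ is at most the power of $\rho'$ on $Q$.

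Every home has side greater than 1. So for a unit cell $Q$, the set $H(Q)$ includes the heads of all arcs starting in $Q$. The labeling $(\rho',\ell)$ then meets the conditions of Section 2.2, by Lemma 5.

For a larger cell we check the recurrence.

- A beacon of $J(Q)$ with head $y\in Q_j$ is implied by the corresponding beacon of $J(Q_j)$.
- A beacon of $I(Q_j)$ whose head lies in another subcell $Q_{j'}$ is implied by the corresponding beacon of $J(Q_{j'})$.
- A beacon of $I(Q_j)$ whose head lies outside $Q$ comes from an arc with a home larger than $Q$. The same beacon therefore belongs to $I(Q)$.

The claim follows by induction, and $I(Q_0)=\emptyset$. □

Lemmas 1, 5 and 6 give the main result of this section.

**Theorem 7** *Algorithm 1 runs in time $2^{(Kd/\varepsilon)^{O(1)}}n^{O(1)}$ and returns only near-feasible assignments. If $\rho$ is feasible and has all ranges at most $2\Delta$, the algorithm returns an assignment of norm at most $(1+O(\varepsilon))\|\rho\|+O(\varepsilon\Delta/d)$.*

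## 3 Min-Power Bounded-Hops Strong Connectivity

Let $\mathrm{opt}$ denote the optimum norm. In both connectivity problems, a path between two farthest nodes has a hop of length at least $\Delta/d$. So $\mathrm{opt}\ge\Delta/d$, and the additive term of Theorem 7 is $O(\varepsilon)\,\mathrm{opt}$. Also, every range of an optimum is a distance between two nodes.

We first create gaps among the ranges. Put $\beta=d/\varepsilon$ and $M=\lceil(\beta/\varepsilon)^\kappa\rceil$.

**Lemma 8** *For either problem and any optimum, there is an offset $a\in\{0,\dots,M-1\}$ with the following property. Let $\tau_j=\Delta\beta^{-a-jM}$ for $j\ge0$. Raising every range in $(\tau_j/\beta,\tau_j)$ to $\tau_j$, for all $j$, gives a solution $\rho$ with $\|\rho\|\le(1+\varepsilon)\mathrm{opt}$.*

*Proof.* Different offsets affect disjoint sets of nodes, so some offset affects at most a $1/M$ fraction of the power. The vector of increases then has norm at most $\beta M^{-1/\kappa}\mathrm{opt}\le\varepsilon\,\mathrm{opt}$. □

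Call a node *$j$-high* if $\rho(v)\ge\tau_j$. Every other node has range at most $\varepsilon\tau_j/d$.

For $0<\sigma\le\Delta$, greedily choose nodes $c_1,\dots,c_K$, pairwise more than $\sigma$ apart, so that the balls $B(c_k,\sigma)$ cover $V$. Then $K=O((\Delta/\sigma)^m)$. Let $\mathcal F_\sigma$ be the directed forest instance with

$$A_k=B(c_k,\Delta),\qquad\theta_k(x)=|xc_k|+\sigma,\qquad\mathcal D=\{(d-1,\dots,d-1)\}.$$

A near-root of condition $k$ reaches all nodes of $B(c_k,\sigma)$ in one hop. So every near-feasible assignment for $\mathcal F_\sigma$ connects all pairs within $d$ hops.

Take $\sigma=\varepsilon\Delta\beta^{-M}\le\varepsilon\tau_0$. We show that $(1+2\varepsilon)\rho$ is feasible for $\mathcal F_\sigma$. Fix $u$ and $k$. It suffices to find a 0-high node $w$ within $d-1$ hops of $u$ such that $|wc_k|\le\rho(w)+\varepsilon\tau_0$.

Consider a path of at most $d$ hops from $u$ to $c_k$. If one of its transmitters is 0-high, take the last such transmitter as $w$. Otherwise $|uc_k|\le\varepsilon\tau_0$. In that case, follow a path of at most $d$ hops from $u$ to a node at distance at least $\Delta/2>\varepsilon\tau_0$. It has a 0-high transmitter, and the first one, $w$, satisfies $|wc_k|\le2\varepsilon\tau_0\le\rho(w)$.

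Since $K=2^{(d/\varepsilon)^{O(1)}}$, Theorem 7 and a rescaling of $\varepsilon$ give:

**Theorem 9** *For fixed $m$ and $\kappa\ge1$, Euclidean Min-Power Bounded-Hops Strong Connectivity can be approximated within $1+\varepsilon$, with no violation of the hop bound, in time $2^{2^{(d/\varepsilon)^{O(1)}}}n^{O(1)}$.*

When $\kappa>m$, a much coarser cover is enough.

**Theorem 10** *For fixed $\kappa>m$, the time in Theorem 9 can be reduced to $2^{(d/\varepsilon)^{O(1)}}n^{O(1)}$.*

*Proof.* Take $\sigma=\Delta(\varepsilon/d)^{2\kappa/(\kappa-m)}$ and $\tau=\sigma/\varepsilon$. Then $K=(d/\varepsilon)^{O(1)}$ and $8d\tau\le\Delta$. Multiply the ranges of an optimum by $1+\varepsilon$, and raise the range of every center $c_k$ to at least $4d\tau$. The second step adds at most $4d\tau K^{1/\kappa}=O(\varepsilon\Delta/d)$ to the norm. By Theorem 7, it remains to show that the result is feasible for $\mathcal F_\sigma$.

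Call a node *high* if its original range is at least $\tau$. Such a node has gained at least $\sigma$. Fix $u$ and $k$, and take a path of at most $d$ hops from $u$ to $c_k$ in the optimum.

Suppose the path has a high transmitter. Let $w$ be the last one, and let $w'$ be its successor. If $w'=c_k$, then $w$ is a root. Otherwise $w$ is reached within $d-2$ hops, and it now reaches a center within $\sigma$ of $w'$. That center is within $d\tau+\sigma$ of $c_k$, so it is a root.

Suppose the path has no high transmitter. Let $w$ be the first high transmitter on a path of at most $d$ hops from $u$ to a node at distance at least $\Delta/2$. Then $|uw|\le d\tau$ and $|wc_k|\le2d\tau$. If $w$ is reached within $d-2$ hops, it reaches a center within $\sigma$ of itself, and this center is a root. Otherwise $w$ makes the last hop. Its range is then at least $\Delta/2-d\tau\ge3d\tau$, so $w$ is a root. □

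## 4 Min-Power Bounded-Hops Symmetric Connectivity

In the symmetric mode a long hop needs a large range at both ends, so we cannot arrange for paths to end with one. We make the two endpoints of a path meet in its middle instead.

A *link* is a pair of balls $A=B(c,\alpha)$ and $A'=B(c',\alpha')$. It defines two root conditions,

$$\big(A,\ x\mapsto|xc'|+(1+\varepsilon)\alpha'\big)\qquad\text{and}\qquad\big(A',\ x\mapsto|xc|+(1+\varepsilon)\alpha\big).$$

A near-root of the first and a near-root of the second are equal or adjacent. A *hub* is a node $y$. It defines the condition $(B(y,0),0)$, whose only near-root is $y$.

A *system* consists of one hub and some links. Two depth vectors $h,h'$ for its conditions are *compatible* if either

- $h_k+h'_k\le d$ for the condition $k$ of the hub, or
- $h_k+1+h'_{k'}\le d$ for the two conditions $k,k'$ of some link, in either order.

**Lemma 11** *One can list $Mn^{O(1)}$ systems, each with $2^{(d/\varepsilon)^{O(1)}}$ links, with the following property. Let $\rho$ be the solution of Lemma 8, and let $\rho^*=(1+5\varepsilon)\rho$. For one of the systems, any two nodes, equal or not, have compatible depth vectors under $\rho^*$.*

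*Proof.* Paths refer to the graph of $\rho$ unless stated otherwise. Call an edge *$j$-high* if both its ends are $j$-high. We repeatedly use the following fact:

(∗) A path of at most $d$ edges, none of them $j$-high, has length at most $\varepsilon\tau_j$.

Let $b_j(u)$ be the least number of hops from $u$ to a $j$-high node. Some node is at distance at least $\Delta/2$ from $u$, so (∗) gives $b_j(u)\le b_0(u)<d$. Also by (∗), every $j$-high node that is $b_j(u)$ hops from $u$ lies within $\varepsilon\tau_j$ of $u$.

Let $j$ be the least index such that $2b_j(u)+1\le d$ for all $u$. It exists because all ranges are positive.

*The system.* If $j=0$, call all nodes *inner*, let $A$ be a ball of radius $\Delta$ containing $V$, and choose any hub.

If $j\ge1$, put $T=\tau_{j-1}$. Let $g(u)$ be the largest range of a $(j-1)$-high node that is $b_{j-1}(u)$ hops from $u$. Choose $z$ to maximize $b_{j-1}(z)$ and, subject to this, to minimize $g(z)$. Write $b^*=b_{j-1}(z)$ and $g^*=g(z)$. Then $g^*\ge T$, and $b^*\ge d/2$ by the choice of $j$.

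Call the nodes of $B(z,\varepsilon T)$ *inner* and the others *outer*. Put $A=B(z,2\varepsilon T)$. The $(j-1)$-high nodes in $A$ form a nonempty clique $N$. Let the hub $y$ be a node of largest range in $N$, so that $\rho(y)\ge g^*$. Include the *long link* $(A,\,B(z,g^*+\varepsilon T))$.

In both cases, greedily cover $V\cap A$ by balls of radius $\varepsilon\tau_j$, and include every pair of these balls, equal or not, as a *local link*. The radius of $A$ is at most $\beta^M\tau_j$, so there are $2^{(d/\varepsilon)^{O(1)}}$ links. If $x,x'\in A$ are $j$-high and are equal or adjacent, then under $\rho^*$ they are roots of the two conditions of a local link. Indeed, each needs range at most $|xx'|+3\varepsilon\tau_j$.

*Two inner nodes $u,v$.* Take a path of at most $d$ edges between them. In each of three cases we find nodes $x,x'$ as above, whose hop distances from $u$ and $v$ sum to at most $d-1$.

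1. Suppose $j\ge1$ and the path has a $(j-1)$-high edge. Take its first and last $(j-1)$-high nodes. By (∗) they belong to $N$.
2. Suppose instead that the path has a $j$-high edge. The whole path lies in $A$, so take the ends of this edge.
3. Otherwise $|uv|\le\varepsilon\tau_j$. Take $j$-high nodes $b_j(u)$ hops from $u$ and $b_j(v)$ hops from $v$. They lie in $A$ and are within $3\varepsilon\tau_j\le\tau_j$ of each other. Moreover $b_j(u)+b_j(v)\le d-1$.

This settles $j=0$, so assume $j\ge1$ from now on.

*Two outer nodes.* Let $v$ be outer, and take a path of at most $d$ edges from $z$ to $v$. By (∗) it has a first $(j-1)$-high edge $xx'$, with $|zx|\le\varepsilon T$ and $x\in N$. Say $x$ is reached after $i$ hops. Then $i\ge b^*$, and $v$ is within $d-1-i$ hops of $x'$. Moreover,

$$|x'y|\le|xx'|+4\varepsilon T\le(1+4\varepsilon)\min(\rho(x'),\rho(y)).$$

So under $\rho^*$ the node $v$ is within $d-i\le d/2$ hops of $y$. Any two outer nodes are therefore compatible through the hub.

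*An inner node $u$ and an outer node $v$.* We claim that $u$ is within $b^*$ hops of some $x''\in N$ with $\rho(x'')\ge g^*$. If $b_{j-1}(u)=b^*$, this follows from the choice of $z$. Otherwise $u$ reaches the clique $N$ in fewer than $b^*$ hops, and we take $x''=y$.

Define $x,x',i$ for $v$ as above. If $i>b^*$, the two nodes are compatible through the hub, because $(b^*+1)+(d-i)\le d$.

If $i=b^*$, then $\rho(x)\le g^*$, and hence $x'\in B(z,g^*+\varepsilon T)$. Under $\rho^*$, the nodes $x''$ and $x'$ are roots of the two conditions of the long link, because

$$|x''z|+(1+\varepsilon)(g^*+\varepsilon T)\le(1+5\varepsilon)g^*,\qquad|x'z|+2\varepsilon(1+\varepsilon)T\le(1+4\varepsilon)\rho(x').$$

The hop count is at most $b^*+1+(d-1-b^*)=d$.

*The list.* The system is determined by the offset and by $j,z,y,g^*$. Given the offset, each range of $\rho$ is determined by a pair of nodes. This applies to $g^*$. It also leaves $O(n^2)$ choices for $j$, since for $j\ge1$ some range lies in $[\tau_j,\tau_{j-1})$. □

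The algorithm tries every listed system and every set $\mathcal D$ in which any two vectors, equal or not, are compatible. It runs Algorithm 1 in the symmetric mode on each choice and keeps the cheapest output. Every output has hop diameter at most $d$, by compatibility. For the system of Lemma 11, the set of depth vectors of $\rho^*$ is among the sets tried, and $\rho^*$ is feasible for it. The number of sets $\mathcal D$ depends only on $d$ and $\varepsilon$. Theorem 7 now gives:

**Theorem 12** *For fixed $m$ and $\kappa\ge1$, Euclidean Min-Power Bounded-Hops Symmetric Connectivity can be approximated within $1+\varepsilon$, with no violation of the hop bound, in time $f(d,\varepsilon)\,n^{O(1)}$. Here $f$ is triply exponential in a polynomial of $d/\varepsilon$.*

## 5 Hardness for a Fixed Number of Hops

We reduce from Dominating Set in grid graphs, which is NP-complete [6]. An instance is a set $W$ of $k$ points of $\mathbb Z^2$, two points being adjacent when their distance is 1. After translating its components, we may assume that $W$ has diameter at most $3k$. Let $\gamma$ be its domination number. In this section $d$ is a constant, and $o(1)$ refers to $k\to\infty$.

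**Construction.** To *expand* a point with parameters $N,\xi$ is to replace it by a cluster of $N$ equally spaced points on a segment of length $\xi$ that starts at the point. Put $D=k^3$ and $N_0=\lfloor5D^\kappa/6\rfloor$.

Expand every point of $W$ with $N=N_0$ and $\xi=\xi_0=1/(DkN_0)$, and call the resulting points *near*. Add one *far* point whose distance from each point of $W$ is between $D$ and $D+3k$. This is the *base instance*.

Then perform $a$ rounds that expand all near points and $b$ rounds that expand all far points. New points inherit the name near or far. We take

- $(a,b)=(d-2,\,0)$ for strong connectivity with $d\ge2$;
- $(a,b)=(\lceil d/2\rceil-2,\,\lfloor d/2\rfloor)$ for symmetric connectivity with $d\ge3$.

In both cases $a+b+2=d$. In each round, let $\mu$ be the current minimum distance. Take $N=\lceil(12kD/\mu)^\kappa\rceil+1$ and $\xi=\min(\mu/4,\,1/(Dn'))$, where $n'$ is the number of points after the round. The instance has polynomial size.

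**Upper bound.** Take a minimum dominating set. Give range $D+4k$ to its $\gamma$ points and to the original far point. The remaining points of the base instance get range $\xi_0$ if their vertex is in the dominating set, and $1+\xi_0$ otherwise. A point created in a later round gets the $\xi$ of that round.

The $\gamma+1$ large ranges each cover the whole instance. Every near point reaches one of these nodes within $a+1$ hops, and every far point within $b$ hops. So all pairs are connected within $d$ hops; in the symmetric mode this uses $2a+3\le d$ and $2b\le d$. The power is

$$N_0\big(k+6/5+\gamma/5+o(1)\big),\tag{3}$$

and the norm is below $5kD$ for large $k$.

**Lower bound.** In an optimum, every near point reaches every far point within $a+b+2$ hops, and some far point has range at least $D-1$. Undo the rounds in reverse order. To undo a round, replace each cluster by its original point with the largest range in the cluster, and add $2\xi$ to every range. The norm grows by at most $2/D$, so it stays below $6kD$.

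By the choice of $N$, each cluster contained a point of range below $\mu/2$, and all neighbors of this point were in its cluster. A path starting there spends a hop inside the cluster. In the symmetric mode, so does a path ending there. Hence undoing a round reduces the bound on hops from near points to far points by one.

We arrive at an assignment for the base instance in which every near point reaches the far point in two hops. Let $X\subseteq W$ consist of the vertices whose clusters contain a range of at least $D-1$. Every point of any other cluster must reach a cluster of $X$ directly. In units of $N_0$, and with total error $o(1)$, the costs are as follows:

- the far point and each cluster of $X$ cost at least $6/5$;
- any other cluster adjacent to $X$ costs at least 1;
- each remaining cluster costs at least $2^{\kappa/2}>6/5$.

The set $X$ together with these remaining vertices dominates $W$. So (3) is also a lower bound, and the optimum power determines $\gamma$ with a relative gap of $\Omega(1/k)$. We conclude:

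**Theorem 13** *In the plane, for every fixed $\kappa\ge1$, Min-Power Bounded-Hops Strong Connectivity is NP-hard for each fixed $d\ge2$, and Min-Power Bounded-Hops Symmetric Connectivity is NP-hard for each fixed $d\ge3$. In these cases there is no fully polynomial approximation scheme unless P = NP.*

## 6 Conclusions and Open Problems

For every fixed number of hops and every fixed dimension, both Euclidean connectivity problems have polynomial-time approximation schemes. From three hops on, both are NP-hard in the plane.

The dependence of our running times on $d$ and $\varepsilon$ is far too large for practical use. We do not know whether the single-exponential bound of Theorem 10 holds for $\kappa=m=2$, or for symmetric connectivity. We also leave open whether the planar problems have a polynomial-time constant-factor approximation when $d$ is unrestricted.

## References

[1] C. Ambühl, A. Clementi, M. Di Ianni, N. Lev-Tov, A. Monti, D. Peleg, G. Rossi, and R. Silvestri. Efficient algorithms for low-energy bounded-hop broadcast in ad-hoc wireless networks. In *STACS*, 2004.

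[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

[3] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. In *STOC*, pages 106–113, 1998.

[4] G. Calinescu, S. Kapoor, and M. Sarwat. Bounded-hops power assignment in ad hoc wireless networks. *Discrete Applied Mathematics*, 154:1358–1371, 2006. Statements are cited from the preliminary version.

[5] P. Carmi, L. Chaitman-Yerushalmi, and O. Trabelsi. Bounded-hop communication networks. *Algorithmica*, 80:3050–3077, 2018.

[6] B. Clark, C. Colbourn, and D. Johnson. Unit disk graphs. *Discrete Mathematics*, 86:165–177, 1990.

[7] A. Clementi, A. Ferreira, P. Penna, S. Perennes, and R. Silvestri. The minimum range assignment problem on linear radio networks. In *ESA*, pages 143–154, 2000.

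[8] A. Clementi, P. Penna, and R. Silvestri. On the power assignment problem in radio networks. *Mobile Networks and Applications*, 9:125–140, 2004.

[9] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[10] J. Fakcharoenphol and N. Wongwattanakij. A PTAS for $k$-hop MST on the Euclidean plane: improving dependency on $k$. arXiv:2106.11092, 2021.

[11] S. Funke and S. Laue. Bounded-hop energy-efficient broadcast in low-dimensional metrics via coresets. In *STACS*, 2007.

[12] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

[13] E. Kantor and D. Peleg. Approximate hierarchical facility location and applications to the shallow Steiner tree and range assignment problems. In *CIAC*, LNCS 3998, pages 211–222, 2006.

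[14] L. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc. Power consumption in packet radio networks. *Theoretical Computer Science*, 243:289–305, 2000.

[15] S. Laue and D. Matijević. Approximating $k$-hop minimum spanning trees in Euclidean metrics. *Information Processing Letters*, 107:96–101, 2008.

[16] R. Plotnikov and A. Erzin. Constructive heuristics for min-power bounded-hops symmetric connectivity problem. arXiv:1902.06796, 2019.
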